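\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}

\title{On convergent and uniform expansions at the origin\\ of the quantiles in the gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $p$-quantile in the gamma distribution of shape $x$ has an expansion at $x=0$ in powers of $p^{1/x}$. We prove that it converges for every $p\in(0,1)$ in the entire half-plane $\re x>0$, and for $x>0$ we obtain an integral representation and sharp bounds on all remainders. This leads to an expansion at the origin that is uniform in $p$, and to asymptotic formulas for derivatives of order up to $-(\log p)/(4x)$. For fixed $p$ and large $n$ we locate the first zero of the $n$th derivative.
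\end{abstract}

\section{Introduction}
For $p\in(0,1)$ and $x>0$, let $m_p(x)$ be the solution of
$$
P(x,m_p(x))=p,\qquad\text{where}\quad P(x,w)=\frac1{\Gamma(x)}\int_0^we^{-t}t^{x-1}\,dt.
$$
Thus $m_p(x)$ is the $p$-quantile in the gamma distribution of shape $x$. Expansions for large $x$ are found in \cite{T} and \cite{NO}. Our subject is the other end of the half-line. Throughout, $\lambda=-\log p$ and $\gamma$ is Euler's constant.

Extending results on the median from \cite{BP}, Pedersen \cite{P} proved that
$$
u_p(x)=p^{-1/x}m_p(x)
$$
belongs to $C^\infty([0,\infty))$, with a Taylor series at zero that is the same for all $p$. He deduced expansions of the derivatives of $m_p$, with the leading term
\begin{equation}
\label{eq:ped}
m_p^{(n)}(x)\sim e^{-\gamma}\lambda^nx^{-2n}p^{1/x},\qquad x\to0,
\end{equation}
for fixed $n$ and $p$. The common Taylor series is that of
$$
G(x)=\Gamma(1+x)^{1/x},\qquad G(0)=e^{-\gamma}.
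$$
For the median, the relation $u_p(x)=G(x)(1+O(p^{1/x}))$ is given by Lyon \cite[Section 2]{L}, and an analogue for the beta distribution is due to Askitis \cite{As}. Further exponentially small terms are contained in the reverted series of Gil, Segura and Temme \cite[Section 3.1]{GST}, which we write as
\begin{equation}
\label{eq:series}
m_p(x)=\sum_{k=1}^\infty\frac{b_k(x)}{k}\,p^{k/x},\qquad b_1=G.
\end{equation}
They compute five terms and use them when $G(x)p^{1/x}$ is small, assessing the error numerically. In all these results $p^{1/x}$ has to be small, so that none of them is uniform in $p$, and derivatives of growing order are not covered.

We remove the smallness condition and let both $p$ and $n$ vary. In Theorem \ref{thm:main} it is proved that \eqref{eq:series} converges for all $p\in(0,1)$ and all complex $x$ with $\re x>0$. In fact, $\sum b_k(x)r^k/k$ has radius of convergence exactly $1$ for every $x\in\mathbb C\setminus(-\infty,-1]$. For $x>0$ the series is summed in Theorem \ref{thm:rep}:
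$$
m_p(x)=-\log(1-p^{1/x})+(1-x)\int_0^1\log(1-tp^{1/x})\,d\nu_x(t),
$$
where $\nu_x$ is a probability measure independent of $p$. This gives two-sided bounds with best possible constants for every remainder of \eqref{eq:series}. The first of these bounds is an inequality of Alzer \cite{Al}.

Theorem \ref{thm:uniform} contains an expansion at the origin which converges for $0<x<1$ and whose relative error is estimated uniformly for $0<p<1$. Its first term is
$$
m_p(x)=E_1^{-1}(\lambda/x)\,(1+O(x)),\qquad\text{where}\quad E_1(w)=\int_w^\infty\frac{e^{-t}}t\,dt.
$$
In Theorem \ref{thm:der} we replace \eqref{eq:ped} by a formula valid for all $n\le\lambda/(4x)$, as $x$ and $p^{1/x}$ tend to zero. Within this range \eqref{eq:ped} itself holds if and only if $n^2x/\lambda\to0$. For fixed $p$ and $n\to\infty$, Propositions \ref{prop:zero} and \ref{prop:gevrey} show that the first zero of $m_p^{(n)}$ is asymptotic to $\lambda/(4n)$, and that
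$$
\max_{0\le x\le1}|u_p^{(n)}(x)|\sim\frac{e^{-2\gamma}}{\pi n}\Big(\frac2\lambda\Big)^n(n!)^2.
$$
So $u_p$ is of Gevrey order exactly $2$ on $[0,1]$, and the growth of its derivatives determines $p$, although its Taylor series at zero does not.

Some of the tools have been used before in related settings. Steinbrecher and Shaw \cite{SS} generate power series for quantiles from nonlinear differential equations. Inverses of the complete gamma function were extended to Pick functions in \cite{U} and \cite{P2}. The use of subharmonicity for a radius of convergence goes back to Hartogs. For $x=1/2$, \eqref{eq:series} is the square of the classical series of the inverse error function, see \cite[\S7.17]{dlmf}.

Everything below rests on a first order differential equation, which we now set up. Put $\Omega=\mathbb C\setminus(-\infty,-1]$ and let $\mathbb D$ be the open unit disc. The function $\log G(x)=x^{-1}\log\Gamma(1+x)$, taken real for real $x$, is holomorphic in $\Omega$. For $x\in\Omega$ define the entire function
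$$
V_x(w)=\sum_{k=0}^\infty\frac{w^{k+1}}{(x+1)_k},
$$
where $(a)_k=a(a+1)\cdots(a+k-1)$. Comparison of coefficients shows that
\begin{equation}
\label{eq:V}
V_x'(w)=\Big(1+\frac{1-x}w\Big)V_x(w)+x,
\end{equation}
and the standard series for $P$ (see \cite[\S8.7]{dlmf}) reads
\begin{equation}
\label{eq:PV}
\Gamma(1+x)P(x,w)=w^{x-1}e^{-w}V_x(w).
\end{equation}
This formula also gives the continuation of $P$ to complex $x$ and to any branch of $\log w$.

\begin{lemma}
\label{lemma:local}
For $x\in\Omega$ there is a unique power series $F(x,r)=G(x)r+\cdots$ in $r$ such that
\begin{equation}
\label{eq:ode}
r\,\partial_rF(x,r)=V_x(F(x,r)).
\end{equation}
It equals $\sum_{k\ge1}c_k(x)G(x)^kr^k$, where $c_1=1$ and, for $k\ge2$,
\begin{equation}
\label{eq:rec}
(k-1)c_k=\sum_{j=1}^{k-1}\frac1{(x+1)_j}\sum_{\substack{k_0+\dots+k_j=k\\k_0,\dots,k_j\ge1}}c_{k_0}\cdots c_{k_j}.
\end{equation}
The series defines a holomorphic function in a neighbourhood of $\Omega\times\{0\}$.
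\end{lemma}
\begin{proof}
Equating coefficients in \eqref{eq:ode} gives \eqref{eq:rec}, and hence uniqueness. The function
$$
H_x(w)=w\exp\int_0^w\Big(\frac1{V_x(v)}-\frac1v\Big)dv
$$
is holomorphic in $(x,w)$ near $\Omega\times\{0\}$, with $H_x'(0)=1$ and $H_x/H_x'=V_x$. By the implicit function theorem $H_x^{-1}(G(x)r)$ is holomorphic near $\Omega\times\{0\}$, and it solves \eqref{eq:ode}.
\end{proof}

From now on we take $b_k(x)=kc_k(x)G(x)^k$ as the definition of $b_k$. The recursion gives $c_2=1/(x+1)$ and $c_3=(3x+5)/(2(x+1)^2(x+2))$, as in \cite[(3.3)]{GST}.

\section{Convergence for complex shape parameters}
\begin{thm}
\label{thm:main}
For every $x\in\Omega$ the series $F(x,r)=\sum_{k\ge1}b_k(x)r^k/k$ has radius of convergence $1$. Its sum is holomorphic in $\Omega\times\mathbb D$, and for each compact $K\subset\Omega$ there is a constant $C_K$ such that
\begin{equation}
\label{eq:growth}
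|F(x,r)|\le C_K\log\frac1{1-|r|},\qquad x\in K,\ r\in\mathbb D.
\end{equation}
Moreover, $m_p(x)=F(x,p^{1/x})$ for all $x>0$ and $p\in(0,1)$.
\end{thm}
Since $|p^{1/x}|=e^{-\lambda\re(1/x)}$, the following is an immediate consequence.
\begin{cor}
\label{cor:half}
For every $p\in(0,1)$ the series \eqref{eq:series} converges locally uniformly in $\re x>0$ to a holomorphic extension of $m_p$. It diverges at every $x\in\Omega$ with $\re x<0$.
\end{cor}

The idea of the proof is that the logarithm of the radius of convergence can only take a discrete set of values at each $x$, while subharmonicity prevents it from jumping between them. We begin by continuing $F$ along rays.

For $(x,r)\in\Omega\times\mathbb C$ and real $s$ near $-\infty$, the function $s\mapsto F(x,re^s)$ solves $\dot w=V_x(w)$, the dot denoting $d/ds$. Let $U$ be the set of $(x,r)$ for which this solution can be continued up to and including $s=0$, and let $F(x,r)$ be its value there. By the theorem on holomorphic dependence on initial values and parameters, $U$ is open and $F$ is holomorphic in $U$. The sections $U_x=\{r:(x,r)\in U\}$ are star-shaped with respect to $0$, and \eqref{eq:ode} holds in $U$.

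Let $R(x)$ be the radius of convergence of the series. Its sum satisfies \eqref{eq:ode} for $|r|<R(x)$, so this disc lies in $U_x$. Therefore
\begin{equation}
\label{eq:R}
R(x)=\operatorname{dist}(0,\mathbb C\setminus U_x),
\end{equation}
and $R$ is lower semicontinuous because $U$ is open.

Given $x\in\Omega$ and $\phi\in\mathbb R$, the \emph{ray solution} with angle $\phi$ is
$$
w(s)=F(x,e^{s+i\phi}),\qquad-\infty<s<s_0,
$$
where $s_0\le\infty$ is maximal. It is a non-constant solution of an autonomous equation, so it avoids the zeros of $V_x$. Hence $w$ and $\dot w$ never vanish. We use the continuous logarithm for which $\log w(s)=s+i\phi+\log G(x)+o(1)$ as $s\to-\infty$.

\begin{lemma}
\label{lemma:ray}
Every ray solution satisfies
\begin{align}
w^{x-1}e^{-w}\dot w&=\Gamma(1+x)e^{x(s+i\phi)},\label{eq:first}\\
P(x,w)&=e^{x(s+i\phi)},\label{eq:Pw}\\
\frac d{ds}\,\frac{e^{xs}}{\dot w}&=e^{xs}\Big(-1+\frac{x-1}w\Big).\label{eq:y}
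\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:V} we have $\ddot w/\dot w=(1+(1-x)/w)\dot w+x$. This gives \eqref{eq:y}. It also shows that the left side of \eqref{eq:first} has logarithmic derivative $x$, and the constant factor is found by letting $s\to-\infty$. Finally \eqref{eq:Pw} follows from \eqref{eq:first} and \eqref{eq:PV}.
\end{proof}

\begin{lemma}
\label{lemma:blow}
If $s_0<\infty$, then
$$
\dot w(s)\sim\frac1{s_0-s}\quad\text{and}\quad w(s)\sim\log\frac1{s_0-s}\qquad\text{as }s\uparrow s_0.
$$
If in addition $x\ne0$, then $s_0$ is an integer multiple of $2\pi\im(1/x)$.
\end{lemma}
\begin{proof}
Maximality of $s_0$ implies $|w(s)|\to\infty$. The right side of \eqref{eq:y} thus tends to $-e^{xs_0}$, and $e^{xs}/\dot w$ has a finite limit. The limit is $0$, since otherwise $\dot w$, and then $w$, would stay bounded. Integrating \eqref{eq:y} from $s$ to $s_0$ we get $1/\dot w\sim s_0-s$, and one more integration gives the relation for $w$.

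In particular $w/|w|\to1$, so $\im\log w\to2\pi j$ for some integer $j$. By \eqref{eq:PV}, adding $2\pi ij$ to $\log w$ multiplies $P(x,w)$ by $e^{2\pi ijx}$. On the principal branch $P(x,w)\to1$ as $w\to\infty$ in $|\arg w|\le\pi/4$, see \cite[\S8.11(i)]{dlmf}. Hence \eqref{eq:Pw} yields $e^{x(s_0+i\phi)}=e^{2\pi ijx}$. For $x\neq0$ this means that $s_0+i\phi=2\pi i(j+l/x)$ with $l\in\mathbb Z$, and we take real parts.
\end{proof}

The last lemma is needed for \eqref{eq:growth}.
\begin{lemma}
\label{lemma:escape}
For each compact $K\subset\Omega$ there is $B$ with the following property. If $x\in K$ and $|V_x(w_0)|>B$, then $|V_x(w_0+t)|\ge e^{t/2}|V_x(w_0)|$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Put $A=1+4\max_K|1-x|$. Choose $B$ larger than $4\max_K|x|$ and larger than the maximum of $|V_x(w)|$ for $x\in K$, $|w|\le A$. Let $v(t)=V_x(w_0+t)$. Whenever $|v(t)|>B$ we have $|w_0+t|>A$, and \eqref{eq:V} gives
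$$
\frac d{dt}\log|v(t)|=\re\Big(1+\frac{1-x}{w_0+t}+\frac x{v(t)}\Big)\ge\frac12.
$$
So $|v|$ remains larger than $B$, and the estimate follows by integration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider
$$
h(x)=-\log R(x)=\limsup_{k\to\infty}\frac1k\log|c_k(x)G(x)^k|.
$$
The functions under the limit superior are subharmonic in $\Omega$. They are locally uniformly bounded above, by Lemma \ref{lemma:local} and Cauchy's estimates. Fatou's lemma therefore gives the sub-mean value inequality for $h$. Being upper semicontinuous, $h$ is subharmonic, and so is $h^+=\max(h,0)$.

Let $\mathbb H$ be the open upper or lower half-plane. The function $\eta(x)=2\pi|\im(1/x)|$ is positive and harmonic in $\mathbb H$. If $R(x)<\infty$, then by \eqref{eq:R} some ray solution has $s_0=\log R(x)$. Lemma \ref{lemma:blow} thus shows that $h^+/\eta$ is integer-valued in $\mathbb H$. On a relatively compact subdomain $D$ of $\mathbb H$ this quotient is bounded, so it attains a largest value $M$. The subharmonic function $h^+-M\eta$ then attains its maximum $0$ in $D$, and hence vanishes identically there. We conclude that $h^+/\eta$ is a constant integer in $\mathbb H$.

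The constant is determined near $x=1$. We have $G(1)=1$, $V_1(w)=e^w-1$ and $F(1,r)=-\log(1-r)$, so $c_k(1)=1/k$ and $h(1)=0$. For real $\varepsilon$, induction in \eqref{eq:rec} gives $|c_k(1+i\varepsilon)|\le c_k(1)$. Since $\log G$ is real on the real axis, it follows that
$$
h(1+i\varepsilon)\le\re\log G(1+i\varepsilon)=O(\varepsilon^2),\qquad\varepsilon\to0.
$$
On the other hand $\eta(1+i\varepsilon)\sim2\pi|\varepsilon|$. The constant is therefore $0$ in both half-planes. Thus $h\le0$ off the real axis, and then in all of $\Omega$ by the sub-mean value inequality. As $h(1)=0$, the maximum principle gives $h\equiv0$.

We have proved that $R\equiv1$, so $\Omega\times\mathbb D\subset U$ and $F$ is holomorphic there. For $x>0$ and $0<r<1$ the number $F(x,r)$ is positive by \eqref{eq:rec}, and \eqref{eq:Pw} with $\phi=0$ reads
\begin{equation}
\label{eq:inverse}
P(x,F(x,r))=r^x.
\end{equation}
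Hence $m_p(x)=F(x,p^{1/x})$.

It remains to prove \eqref{eq:growth}. Let $x\in K$, $0<|r|<1$ and $w_0=F(x,r)$. We claim that
\begin{equation}
\label{eq:bloch}
|V_x(w_0)|\le\max\Big(B,\frac2{\log(1/|r|)}\Big).
\end{equation}
Suppose not. By Lemma \ref{lemma:escape} the function $T(t)=\int_0^tdv/V_x(w_0+v)$ satisfies
$$
|T(t)|\le2/|V_x(w_0)|<\log(1/|r|),\qquad t\ge0.
$$
So $re^{T(t)}$ stays in a compact subset of $\mathbb D$, and $W(t)=F(x,re^{T(t)})$ is bounded. By \eqref{eq:ode}, $W'=V_x(W)/V_x(w_0+t)$ and $W(0)=w_0$. The unique solution of this problem is $W(t)=w_0+t$, which is unbounded. This proves \eqref{eq:bloch}.

From \eqref{eq:ode} and \eqref{eq:bloch} we get $|\partial_rF(x,r)|\le C/(1-|r|)$ for $1/2\le|r|<1$. By the maximum principle the same holds in $\mathbb D$ with $2C$ in place of $C$. Integration along a radius gives \eqref{eq:growth}.
\end{proof}

\section{An integral representation and error bounds}
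For positive $x$ the coefficients in \eqref{eq:series} are described by a moment sequence.
\begin{thm}
\label{thm:rep}
For each $x>0$ there is a probability measure $\nu_x$ on the open interval $(0,1)$ such that, for all $p\in(0,1)$,
$$
m_p(x)=-\log(1-p^{1/x})+(1-x)\int_0^1\log(1-tp^{1/x})\,d\nu_x(t).
$$
Equivalently,
\begin{equation}
\label{eq:moments}
b_k(x)=1+(x-1)\int_0^1t^k\,d\nu_x(t),\qquad k\ge1.
\end{equation}
\end{thm}
For $x=1$ any measure will do. In the proof we fix $x>0$, $x\ne1$, and write $F(r)$ for $F(x,r)$. The first lemma shows that $F$ is a Pick function.

\begin{lemma}
\label{lemma:pick}
The function $F$ is holomorphic in $\mathbb C\setminus[1,\infty)$, real on $(-\infty,1)$, and
$$
0<\im F(r)<\pi\max(1,x)\qquad\text{for }\im r>0.
$$
Let $0<\phi<\pi$. If $x>1$, then $v\mapsto\im F(ve^{i\phi})$ increases on $(0,\infty)$. If $x<1$, it either increases, or first increases and then decreases.
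\end{lemma}
\begin{proof}
Let $w$ be the ray solution with angle $\phi\in(0,\pi)$. It starts in the upper half-plane and stays there, since the real axis is invariant for $\dot w=V_x(w)$. Thus $\arg w\in(0,\pi)$. By \eqref{eq:first},
\begin{equation}
\label{eq:theta}
\theta=x\phi+(1-x)\arg w+\im w
\end{equation}
is a continuous argument of $\dot w$, and $\theta\to\phi$ as $s\to-\infty$. Put
$$
g(s)=e^{xs}\im\frac1{\dot w}=-\frac{e^{xs}\sin\theta}{|\dot w|}.
$$
Then $g<0$ near $-\infty$, and $\dot g=(x-1)e^{xs}\im(1/w)$ by \eqref{eq:y}. So $g$ is strictly decreasing if $x>1$ and strictly increasing if $x<1$. Consequently there is $s_1\le s_0$ such that $g<0$ for $s<s_1$ and $g>0$ for $s_1<s<s_0$, and $s_1=s_0$ when $x>1$.

For $s<s_1$ we have $0<\theta<\pi$. There $\im w$ increases, and \eqref{eq:theta} gives $\im w<\pi\max(1,x)$. For $s>s_1$, $\im w$ decreases, so the bound persists.

Suppose that $s_0<\infty$. By Lemma \ref{lemma:blow}, $g\to0$ and $e^{i\theta}\to1$ as $s\uparrow s_0$. For $x>1$ this is impossible, because $g$ is negative and decreasing. For $x<1$ it forces $g<0$ throughout, and then $x\phi<\theta<\pi$ by \eqref{eq:theta}, contradicting $e^{i\theta}\to1$. Hence $s_0=\infty$.

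The lower half-plane is treated by conjugation. The ray solution with angle $\pi$ is real and negative, so it has $s_0=\infty$ by Lemma \ref{lemma:blow}. Together with $\mathbb D\subset U_x$ this shows that $\mathbb C\setminus[1,\infty)\subset U_x$.
\end{proof}

\begin{lemma}
\label{lemma:ends}
We have $F(r)\sim-\log(1-r)$ as $r\uparrow1$, and $F(-\rho)\sim-x\log\rho$ as $\rho\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:inverse}, $F(r)\to\infty$ as $r\uparrow1$. The ray solution with angle $0$ therefore has $s_0=0$, and Lemma \ref{lemma:blow} gives the first relation. For the second, put $y(s)=-F(-e^s)>0$. Then \eqref{eq:first} becomes $y^{x-1}e^y\dot y=\Gamma(1+x)e^{xs}$, so
$$
\int_0^{y(s)}t^{x-1}e^t\,dt=\Gamma(x)e^{xs}.
$$
Taking logarithms we find $y(s)\sim xs$ as $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
By Lemma \ref{lemma:pick}, $\im F$ is bounded and harmonic in the upper half-plane. It is therefore the Poisson integral of its non-tangential boundary values $\pi\xi$. These vanish on $(-\infty,1)$ and exist on a set $E$ of full measure in $(1,\infty)$, where $0\le\xi\le\max(1,x)$. It follows that
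\begin{equation}
\label{eq:xi}
F(r)=\int_1^\infty\frac{r}{v(v-r)}\,\xi(v)\,dv,\qquad r\in\mathbb C\setminus[1,\infty),
\end{equation}
since the two sides have the same imaginary part and vanish at $0$.

For $0<r<1$ the kernel in \eqref{eq:xi} is positive with integral $-\log(1-r)$. For each $\delta>0$, its integral over $(1+\delta,\infty)$ stays bounded as $r\uparrow1$. Lemma \ref{lemma:ends} thus gives
\begin{equation}
\label{eq:at1}
\liminf_{E\ni v\downarrow1}\xi(v)\le1\le\limsup_{E\ni v\downarrow1}\xi(v).
\end{equation}

Next we show that $\xi$ is monotone on $E$. For $v\in E$ we have $\pi\xi(v)=\lim_{\phi\downarrow0}\im F(ve^{i\phi})$. If $x>1$, then $\xi$ is non-decreasing by Lemma \ref{lemma:pick}. If $x<1$, the same lemma gives
$$
\xi(v_2)\ge\min(\xi(v_1),\xi(v_3))\qquad\text{for }v_1<v_2<v_3\text{ in }E.
$$
Here $\xi\le1$, and by \eqref{eq:at1} we may let $v_1\downarrow1$ in such a way that $\xi(v_1)\to1$. Hence $\xi(v_2)\ge\xi(v_3)$.

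After a change on a null set, $\xi$ is thus monotone on $(1,\infty)$, and $\xi(1+)=1$. For $r=-\rho<0$ the kernel in \eqref{eq:xi} is negative with integral $-\log(1+\rho)$, and its integral over a bounded interval stays bounded as $\rho\to\infty$. So $F(-\rho)/\log\rho\to-\xi(\infty)$, and $\xi(\infty)=x$ by Lemma \ref{lemma:ends}. There is consequently a probability measure $\nu_x$ on $(0,1)$ with
$$
\xi(1/t)=1+(x-1)\,\nu_x((t,1))\qquad\text{for almost all }t\in(0,1).
$$
Substituting $v=1/t$ in \eqref{eq:xi} and using Fubini's theorem we obtain, for $0<r<1$,
$$
F(r)=\int_0^1\frac{r\,\xi(1/t)}{1-tr}\,dt=-\log(1-r)+(1-x)\int_0^1\log(1-tr)\,d\nu_x(t).
$$
Now put $r=p^{1/x}$. Expansion in powers of $r$ gives \eqref{eq:moments}.
\end{proof}

\begin{cor}
\label{cor:error}
Let $x>0$. The sequence $b_k(x)$ tends to $1$; it increases if $x<1$ and decreases if $x>1$. For all $N\ge1$ and $p\in(0,1)$,
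$$
m_p(x)=\sum_{k=1}^{N-1}\frac{b_k(x)}kp^{k/x}+\beta\sum_{k=N}^\infty\frac{p^{k/x}}k,
$$
where $\beta=\beta(N,x,p)$ lies between $b_N(x)$ and $1$. These are the best bounds on $\beta$ that are independent of $p$.
\end{cor}
\begin{proof}
The first assertion follows from \eqref{eq:moments}. The number $\beta$ is the average of $b_k(x)$, $k\ge N$, with weights $p^{k/x}/k$. It tends to $b_N(x)$ as $p\to0$. It tends to $1$ as $p\to1$, because the harmonic series diverges.
\end{proof}

\begin{rem}
For $N=1$ the corollary says that $-m_p(x)/\log(1-p^{1/x})$ lies between $G(x)$ and $1$. This is Alzer's inequality \cite{Al}, see also \cite[\S8.10]{dlmf}. As $G$ increases on $[0,\infty)$, by the convexity of $\log\Gamma$, we have in particular
\begin{equation}
\label{eq:lower}
m_p(x)\ge e^{-\gamma}\log\frac1{1-p^{1/x}},\qquad x>0,\ 0<p<1.
\end{equation}
\end{rem}

\section{Behaviour at zero, uniformly in $p$}
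For fixed $x$, $u_p(x)\to\infty$ as $p\to1$, so the Taylor expansion of $u_p$ cannot be uniform in $p$. We expand instead with $r=p^{1/x}$ held fixed. By Theorem \ref{thm:main},
$$
F(x,r)=\sum_{j=0}^\infty f_j(r)x^j,\qquad|x|<1,\ |r|<1.
$$
\begin{thm}
\label{thm:uniform}
Let $0<a<\rho<1$. There is a constant $C$, depending only on $a$ and $\rho$, such that
\begin{equation}
\label{eq:uniform}
\Big|m_p(x)-\sum_{j=0}^{N-1}f_j(p^{1/x})x^j\Big|\le C\Big(\frac x\rho\Big)^Nm_p(x)
\end{equation}
for all $N\ge1$, $p\in(0,1)$ and $0<x\le a$. No such estimate holds with $\rho>1$, however small $a$ is. For $0<r<1$ the first coefficients are
\begin{align*}
f_0(r)&=E_1^{-1}(-\log r),\\
f_1(r)&=f_0(r)e^{f_0(r)}\Big(\int_{f_0(r)}^\infty\frac{e^{-t}}t\log t\,dt-\gamma\log r+\frac{(\log r)^2}2\Big).
\end{align*}
\end{thm}
\begin{proof}
Apply \eqref{eq:growth} on the circle $K=\{|x|=\rho\}$. Cauchy's estimates give $|f_j(r)|\le-C_K\rho^{-j}\log(1-r)$ for $0<r<1$. Summing over $j\ge N$ and using \eqref{eq:lower} we get \eqref{eq:uniform} with $C=e^\gamma C_K/(1-a/\rho)$.

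Suppose that \eqref{eq:uniform} holds with some $\rho>1$. Fix $x$, subtract the relations for $N$ and $N+1$, divide by $p^{1/x}$ and let $p\to0$. Since $f_N(r)/r\to G^{(N)}(0)/N!$ as $r\to0$, we find $G^{(N)}(0)/N!=O(\rho^{-N})$. Then $G$ would be holomorphic at $-1$. This is false, because
$$
\frac{G(x)}{1+x}=\exp\frac{\log\Gamma(2+x)-(1+x)\log(1+x)}x=1+(1+o(1))(1+x)\log(1+x)
$$
as $x\downarrow-1$.

Finally, \eqref{eq:inverse} can be written as
$$
\int_{F(x,r)}^\infty e^{-t}t^{x-1}\,dt=\Gamma(1+x)\frac{1-r^x}x.
$$
Comparing the values and the first derivatives at $x=0$ gives $f_0$ and $f_1$.
\end{proof}

\begin{rem}
The restriction to $x<1$ disappears if $F(\cdot,r)$ is expanded in powers of $\omega=(\sqrt{1+x}-1)/(\sqrt{1+x}+1)$, which maps $\Omega$ conformally onto $\mathbb D$. The same estimates on circles $|\omega|=\rho$ show that this series converges to $m_p(x)$ for every $x>0$, with a relative error that decays geometrically and uniformly in $p$.
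\end{rem}

\section{Derivatives of high order}
In this section $\sigma=\lambda/x$, so that $p^{1/x}=e^{-\sigma}$. Define polynomials $\kappa_n$ by
\begin{equation}
\label{eq:kappa}
\exp\frac{\sigma\zeta}{1+\zeta}=\sum_{n=0}^\infty\kappa_n(\sigma)\zeta^n,\qquad|\zeta|<1.
\end{equation}
For $z=x(1+\zeta)$ the left side equals $e^\sigma p^{1/z}$. Hence
\begin{equation}
\label{eq:dp}
\partial_x^n\big(p^{1/x}\big)=n!\,x^{-n}e^{-\sigma}\kappa_n(\sigma).
\end{equation}
Up to sign the $\kappa_n$ are Laguerre polynomials, and the properties we need are collected in Appendix \ref{sec:laguerre}.

\begin{thm}
\label{thm:der}
For $p\in(0,1)$, $0<x\le1/8$ and $1\le n\le\lambda/(4x)$ we have
$$
m_p^{(n)}(x)=e^{-\gamma}\,\partial_x^n\big(p^{1/x}\big)\Big(1+O\big(x+p^{1/(3x)}\big)\Big),
$$
with an absolute implied constant. If $p$, $x$ and $n$ vary in this range so that $x\to0$ and $p^{1/x}\to0$, then \eqref{eq:ped} holds if and only if $n^2x/\lambda\to0$.
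\end{thm}

The proof uses the following lemma, in which $n$ is unrestricted.
\begin{lemma}
\label{lemma:cauchy}
For $0<x\le1/8$, $\sigma\ge4$ and $n\ge0$ we have, with absolute implied constants,
\begin{align}
\frac{x^n}{n!}\big(u_p^{(n)}(x)-G^{(n)}(x)\big)&=e^{-\sigma/2}\Big(e^{-2\gamma}e^{-\sigma/2}\kappa_n(\sigma)+O\big(x+e^{-\sigma/2}\big)\Big),\label{eq:un}\\
\frac{x^n}{n!}m_p^{(n)}(x)&=e^{-\gamma-\sigma}\Big(\kappa_n(\sigma)+O\big(x+(n+1)e^{-\sigma/2}\big)\max_{j\le n}|\kappa_j(\sigma)|\Big).\label{eq:mn}
\end{align}
\end{lemma}
\begin{proof}
Let $z=x(1+\zeta)$ with $|\zeta|<1$. Then $|z|<2x\le1/4$, and $\re(1/(1+\zeta))>1/2$ gives $|p^{1/z}|<e^{-\sigma/2}\le e^{-2}$. By Theorem \ref{thm:main}, $F(z,r)=G(z)r+r^2F_2(z,r)$, where $F_2$ is holomorphic in $\Omega\times\mathbb D$ and $F_2(0,0)=c_2(0)G(0)^2=e^{-2\gamma}$. The holomorphic extension of $u_p$ therefore satisfies
\begin{equation}
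\label{eq:uz}
u_p(z)=G(z)+p^{1/z}\big(e^{-2\gamma}+O(x+e^{-\sigma/2})\big),\qquad|\zeta|<1.
\end{equation}
Cauchy's estimates in the variable $\zeta$, applied to the error term, give \eqref{eq:un}.

Write $u_p(z)=e^{-\gamma}+\sum_{j\ge0}\varepsilon_j\zeta^j$. We have $G(z)-e^{-\gamma}=O(x)$ in the larger disc $|\zeta|\le2$, so \eqref{eq:uz} yields $\varepsilon_j=O(2^{-j}x+e^{-\sigma/2})$. The coefficient of $\zeta^n$ in $m_p(z)=p^{1/z}u_p(z)$ is
$$
e^{-\sigma}\Big(e^{-\gamma}\kappa_n(\sigma)+\sum_{j=0}^n\varepsilon_j\kappa_{n-j}(\sigma)\Big),
$$
and \eqref{eq:mn} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:der}]
We have $\sigma\ge4n$, so $\max_{j\le n}|\kappa_j(\sigma)|=\kappa_n(\sigma)>0$ by Lemma \ref{lemma:kappa}. Also $(n+1)e^{-\sigma/2}\le\sigma e^{-\sigma/2}=O(e^{-\sigma/3})$. The first assertion now follows from \eqref{eq:mn} and \eqref{eq:dp}.

When $x\to0$ and $\sigma\to\infty$, the quotient of the two sides of \eqref{eq:ped} is thus $(1+o(1))\,n!\,\kappa_n(\sigma)/\sigma^n$. By \eqref{eq:product} it tends to $1$ if and only if $n(n-1)/\sigma\to0$. As $\sigma\to\infty$, this is equivalent to $n^2/\sigma\to0$.
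\end{proof}

For fixed $p$ and large $n$ the theorem shows that $m_p^{(n)}$ is positive on $(0,\lambda/(4n)]$. It changes sign shortly afterwards. Let $a_1=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.
\begin{prop}
\label{prop:zero}
Fix $p\in(0,1)$. For all large $n$ the function $m_p^{(n)}$ has a smallest positive zero $x_n$, and
$$
\frac\lambda{x_n}=4n+2^{4/3}a_1n^{1/3}+O(n^{-1/3}).
$$
\end{prop}
\begin{proof}
As just noted, there are no zeros with $\sigma\ge4n$. Let $\sigma=4n+2^{4/3}n^{1/3}y$ with $-3\le y\le0$. Then $x=O(1/n)$. From \eqref{eq:mn}, the bound $|\kappa_j(\sigma)|\le e^{\sigma/2}$ and \eqref{eq:airy} we get, uniformly in $y$,
$$
e^{\gamma+\sigma/2}\,\frac{x^n}{n!}\,m_p^{(n)}(x)=2^{2/3}n^{-1/3}\big(\Ai(y)+O(n^{-2/3})\big).
$$
The only zero of $\Ai$ in $[-3,0]$ is $a_1$, and it is simple. So for large $n$ the left side has a zero in this interval, and each such zero satisfies $y=a_1+O(n^{-2/3})$.
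\end{proof}

For fixed $n$ and $p$, \eqref{eq:un} gives $u_p^{(n)}(x)=G^{(n)}(x)+O(x^{-n}p^{1/(2x)})$ as $x\to0$. This recovers the smoothness result of \cite{P}, with $u_p^{(n)}(0)=G^{(n)}(0)$. The exact degree of smoothness is as follows.
\begin{prop}
\label{prop:gevrey}
For fixed $p\in(0,1)$,
$$
\max_{0\le x\le1}|u_p^{(n)}(x)|\sim\frac{e^{-2\gamma}}{\pi n}\Big(\frac2\lambda\Big)^n(n!)^2,\qquad n\to\infty.
$$
\end{prop}
\begin{proof}
Put $M_n=n!\,(2n/(e\lambda))^n$. By Stirling's formula the right side is asymptotic to $e^{-2\gamma}M_n\sqrt{2/(\pi n)}$.

Let $\delta=\min(1/8,\lambda/4)$. By holomorphy, $u_p^{(n)}$ on $[\delta,1]$ and $G^{(n)}$ on $[0,1]$ are $O(C^nn!)$ for some $C$, which is negligible. For $0<x\le\delta$ put $v=\sigma/(2n)$. Then \eqref{eq:un} reads
$$
u_p^{(n)}(x)-G^{(n)}(x)=M_ne^{-n(v-1-\log v)}\Big(e^{-2\gamma}e^{-\sigma/2}\kappa_n(\sigma)+O(x)\Big),
$$
uniformly in $n$. The last factor is bounded, by Lemma \ref{lemma:kappa}. If $|v-1|\ge n^{-1/3}$, the exponential factor is at most $\exp(-cn^{1/3})$ for some $c>0$, so these $x$ are negligible too.

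If $|v-1|\le n^{-1/3}$, then $x=O(1/n)$ and $\sigma=4n\cos^2\psi$ with $\psi=\pi/4+O(n^{-1/3})$. By \eqref{eq:osc} the last factor equals
$$
e^{-2\gamma}\sqrt{\frac2{\pi n}}\Big(\sin\big(n(\sin2\psi-2\psi)+\tfrac{3\pi}4\big)+o(1)\Big),
$$
uniformly. As the exponential factor is at most $1$, this gives the upper bound. The argument of the sine has derivative $-2n(1+o(1))$ with respect to $\psi$, so the sine equals $\pm1$ at some $\psi=\pi/4+O(1/n)$. There $v=1+O(1/n)$, and the exponential factor tends to $1$. This gives the lower bound.
\end{proof}

\appendix
\section{The polynomials $\kappa_n$}
\label{sec:laguerre}
Comparing \eqref{eq:kappa} with the generating function of the Laguerre polynomials (see \cite[\S\S5.1, 5.2]{Sz}) we find, for $n\ge1$,
\begin{equation}
\label{eq:laguerre}
\kappa_n(\sigma)=(-1)^nL_n^{(-1)}(\sigma)=(-1)^{n-1}\frac\sigma nL_{n-1}^{(1)}(\sigma)=\frac{\sigma^n-n(n-1)\sigma^{n-1}+\cdots}{n!}.
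\end{equation}
\begin{lemma}
\label{lemma:kappa}
For $\sigma>0$ and $n\ge0$ we have $|\kappa_n(\sigma)|\le e^{\sigma/2}$. If $n\ge1$ and $\sigma\ge4n$, then $1=\kappa_0(\sigma)\le\kappa_1(\sigma)\le\dots\le\kappa_n(\sigma)$ and
\begin{equation}
\label{eq:product}
1-\frac{n(n-1)}\sigma\le\frac{n!\,\kappa_n(\sigma)}{\sigma^n}\le e^{-n(n-1)/\sigma}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound is Cauchy's estimate, since $\re(\zeta/(1+\zeta))<1/2$ in $\mathbb D$. Differentiation of \eqref{eq:kappa} with respect to $\zeta$ gives $\kappa_1=\sigma$ and
$$
(j+1)\kappa_{j+1}=(\sigma-2j)\kappa_j-(j-1)\kappa_{j-1},\qquad j\ge1.
$$
If $\sigma\ge4j$ and $\kappa_j\ge\kappa_{j-1}>0$, the right side is at least $(j+1)\kappa_j$. The monotonicity follows by induction.

By \eqref{eq:laguerre} the zeros $\sigma_1,\dots,\sigma_n$ of $\kappa_n$ are real and non-negative, with sum $n(n-1)$. By what was just shown they are smaller than $4n$. The middle term of \eqref{eq:product} is $\prod_j(1-\sigma_j/\sigma)$, and both inequalities follow.
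\end{proof}

We also use two formulas of Plancherel--Rotach type. They are \cite[Theorem 8.22.8]{Sz}, applied to $L_{n-1}^{(1)}$ and rewritten by means of \eqref{eq:laguerre}. For $\sigma=4n\cos^2\psi$, uniformly for $\psi$ in a compact subset of $(0,\pi/2)$,
\begin{equation}
\label{eq:osc}
e^{-\sigma/2}\kappa_n(\sigma)=\sqrt{\frac2{\pi n\tan\psi}}\Big(\sin\big(n(\sin2\psi-2\psi)+\tfrac{3\pi}4\big)+O(n^{-1})\Big).
\end{equation}
For $\sigma=4n+2^{4/3}n^{1/3}y$, uniformly for bounded $y$,
\begin{equation}
\label{eq:airy}
e^{-\sigma/2}\kappa_n(\sigma)=2^{2/3}n^{-1/3}\big(\Ai(y)+O(n^{-2/3})\big).
\end{equation}

\end{document}
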